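# Classifying Scoring Rules for Local Distance Constrained Bribery with a Fixed Distance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In local distance constrained bribery, introduced by Dey, a briber tries to make one alternative the unique winner while keeping every vote within distance δ of the original. The problem has a priced and an unpriced version. We classify score vectors for the swap, footrule, and maximum displacement distances and for every fixed δ that allows a vote to change. Our hardness results allow arbitrary scores in the priced version and require polynomially bounded integer scores in the unpriced version.

Subject to this restriction, five of the six problems obey the same dichotomy for pure scoring rules. They are in P if the rule is eventually plurality or veto, or if it uses two score values and δ lets an alternative move by only one position. Otherwise they are NP-complete.

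The sixth problem is unpriced bribery under maximum displacement. It is in P if every sufficiently long score vector of the rule satisfies one of two conditions: its nonzero gaps are equal and at least 2δ positions apart, or it gives the top score to all positions except at most the last δ. It is NP-complete, for polynomially bounded scores, if every sufficiently long vector fails both.

## 1 Introduction

| Problem | Easy score vectors |
|---|---|
| Priced, all three distances; unpriced, swap and footrule | For $r=1$: $k$-approval, any $k$. For $r\ge2$: plurality and veto. |
| Unpriced, maximum displacement | Vectors whose nonzero gaps are equal and at least $2r$ apart; vectors with $\alpha_{m-r}=\alpha_1$. |

*Table 1. Here $r\ge1$ is the number of positions by which the fixed bound δ lets an alternative move. Rules whose vectors are eventually easy give problems in P. Rules whose vectors are eventually not easy give NP-complete problems, assuming polynomially bounded scores in the unpriced case.*

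A voter who can be persuaded to change her ranking may still refuse to change it much. Dey [7] modelled this by bounding the distance between each original vote and its replacement. In the *priced* problem, every changed vote must also be paid for from a budget. In the *unpriced* problem, the distance bound is the only constraint.

For scoring rules, Dey gave algorithms for plurality and veto, found the values of δ at which $k$-approval with constant $k$ becomes hard, and proved hardness for Borda at the smallest nontrivial δ. He also stated that the Borda proof adapts to vectors with two equal consecutive nonzero gaps in their first half. These results leave out rules such as 2-veto and $(2,1,\dots,1,0)$, and they do not establish hardness for each larger fixed δ. We ask which property of a score vector decides the complexity.

### 1.1 Contribution

Theorem 3, summarized in Table 1, gives the answer for all three distances and every fixed nontrivial δ. Unpriced hardness assumes polynomially bounded scores. Here are three consequences.

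- Under the swap distance, 2-veto is NP-complete for every fixed $\delta\ge2$, even without prices.
- Under maximum displacement, $(2,1,\dots,1,0)$ is in P without prices and NP-complete with prices, for every fixed $\delta\ge1$.
- For constant $k$, the rule $\alpha_i=\lceil (m-i)/k\rceil$ has an unpriced maximum displacement problem that is in P for $\delta\le k/2$ and NP-complete for every larger fixed δ. Thus a tractable rule can have linearly many score values, and the threshold in δ can be arbitrarily large.

The main obstacle in the unpriced problem is that every vote can change, including the votes that a reduction adds to set the scores. Lemma 15 overcomes this for all three distances at once.

We do not treat the non-scoring rules of [7]. Dey's statement about two equal consecutive gaps carries no bound on the scores, so our unpriced theorem contains it only for polynomially bounded rules.

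### 1.2 Related Work

The complexity of bribery was first studied by Faliszewski, Hemaspaandra, and Hemaspaandra [12], and Elkind, Faliszewski, and Slinko [11] introduced prices for individual swaps. Obraztsova and Elkind [15] considered manipulative votes close to the sincere vote. Yang, Shrestha, and Guo [16] studied distance restricted bribery for particular rules. Anand and Dey [1] studied a related manipulation problem, with hardness results for $k$-approval and Borda, among other rules.

The closest classification in bribery is due to Baumeister, Hogrebe, and Rey [2]. They prove a dichotomy for pure scoring rules under *element-weighted* swap and footrule distances. Hardness for weighted distances does not imply hardness for unweighted distances with one fixed bound for all voters.

For the possible winner problem, Betzler and Dorn [5] and Baumeister and Rothe [3] proved a dichotomy for pure scoring rules. Dey and Misra [8] refined it, in terms of gaps between scores, for votes with few undetermined pairs. In that problem a reduction may fix votes completely and choose which pairs can move.

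Several of our ingredients have precedents. Setting scores by fixed votes, and forcing equalities by a tight total, are standard in possible winner reductions [5]. Our variable and clause gadgets follow the pattern of [7], and the two job sizes in Lemma 11 come from graph balancing [10]. Lemma 10 is inspired by the description of matroid polytopes through their edge directions [13].

Section 2 gives the definitions and the main theorem. Section 3 contains the algorithms, Section 4 the reductions, and Section 5 open questions.

## 2 Preliminaries

### 2.1 Voting and Voting Rules

Write $[k]=\{1,\dots,k\}$. A *preference* is a linear order on a set of $m$ alternatives, and a *profile* is a list of preferences. A *score vector* is a nonincreasing, nonconstant integer vector $\alpha=(\alpha_1,\dots,\alpha_m)$. Position $i$ earns $\alpha_i$ points, and the highest total wins. We always normalize so that $\alpha_m=0$ and the entries have greatest common divisor 1. We put $\alpha_i=\alpha_1$ for $i<1$ and $\alpha_i=0$ for $i>m$.

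The *gap* at $t\in[m-1]$ is $\gamma_t=\alpha_t-\alpha_{t+1}$, and $t$ is a *step* if $\gamma_t>0$. A vector whose only step is $k$ is *$k$-approval*. The cases $k=1$, $m-1$, and $m-2$ are *plurality*, *veto*, and *2-veto*.

A *scoring rule* is a sequence $(\alpha^m)_{m\ge2}$ of score vectors, computable in binary in time polynomial in $m$. It is *pure* if deleting a suitable entry of $\alpha^{m+1}$ always gives $\alpha^m$, up to normalization. It is *polynomially bounded* if $\alpha^m_1\le m^{O(1)}$.

### 2.2 Distance Function

We describe a change of a preference by the permutation $\pi$ that sends old positions to new positions. Its *swap distance* is the number of inversions of $\pi$. Its *footrule distance* is $\sum_i|\pi(i)-i|$, and its *maximum displacement* is $\max_i|\pi(i)-i|$.

Fix one of these distances and an integer δ. An *outcome* of a preference is a preference within distance δ of it. Put $r=\lfloor\delta/2\rfloor$ for the footrule and $r=\delta$ otherwise. We assume $r\ge1$, since otherwise no vote can change.

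**Definition 1** (following [7]). The *unpriced problem* takes a profile and an alternative $c$. It asks whether one can choose an outcome of every preference so that $c$ is the unique winner. The *priced problem* also takes a nonnegative integer price for each voter and a budget $B$. The prices of the changed preferences must sum to at most $B$.

**Definition 2.** A score vector is

- *simple* if it is plurality or veto, or if $r=1$ and it has exactly one step;
- *sparse* if all its steps have the same gap and any two steps differ by at least $2r$;
- *veto-like* if $\alpha_{m-r}=\alpha_1$.

For the unpriced maximum displacement problem, a vector is *easy* if it is sparse or veto-like. For the other five problems, it is *easy* if it is simple. All other vectors are *hard*.

**Theorem 3.** *Fix one of the six problems, a bound δ with $r\ge1$, and a scoring rule. In parts (b) and (d), if the problem is unpriced, assume that the rule is polynomially bounded.*

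*(a) If $\alpha^m$ is easy for all large $m$, the problem is in P.*

*(b) If $\alpha^m$ is hard for all large $m$, the problem is NP-complete.*

*(c) The vectors of a pure rule are either easy for all large $m$ or hard for all large $m$. The only possible exceptions are rules with unboundedly many score values under unpriced maximum displacement.*

*(d) If $\alpha^m$ is hard for infinitely many $m$, the problem is not in P, unless some polynomial time algorithm decides SAT on all inputs of infinitely many lengths.*

*Cut* $t$ is the boundary between positions $t$ and $t+1$. In any outcome, equally many alternatives cross it upward and downward. Call this number $n_t$.

**Lemma 4.**

1. *Under the swap and footrule distances, every outcome has $\sum_t n_t\le r$.*
2. *Under all three distances, no alternative moves by more than $r$ positions, and any sequence of at most $r$ adjacent swaps gives an outcome.*
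3. *Suppose that $i<j$ and $\pi(i)>\pi(j)$. Exchanging the values $\pi(i)$ and $\pi(j)$, which we call uncrossing, lowers the number of inversions and increases none of the distances.*

*Proof.* The footrule distance equals $2\sum_t n_t$ and is at most twice the swap distance [9]. This gives part 1, and part 2 follows from part 1 and the definitions.

In part 3, the pair $i,j$ ceases to be an inversion, and no third index has more inversions with $i,j$ than before. The two new signed displacements lie between the two old ones and have the same sum. Hence neither the sum nor the maximum of their absolute values increases. ∎

The alternative at position $i$ therefore has lowest attainable score $\alpha_{i+r}$, its *floor*, and highest attainable score $\alpha_{i-r}$, its *ceiling*. Only alternatives starting in the *window* $W_g=[g-r+1,g+r]\cap[m]$ can cross cut $g$.

## 3 Polynomial Time Algorithms

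The first result is due to Dey. We include the short argument.

**Theorem 5** ([7]). *For simple vectors, the priced problem is in P under all three distances.*

*Proof.* Each voter controls a single token. For plurality it is the point, and for veto it is the last place. For $r=1$ and step $k$, it is the point shared by positions $k$ and $k+1$. The token may stay with its holder for free, or pass to another alternative within reach at the voter's price.

Try each possible number of tokens for $c$. Victory then amounts to an upper bound on the number of tokens of every rival, or a lower bound in the case of veto. This is a minimum cost flow problem. ∎

**Theorem 6.** *For sparse vectors and for veto-like vectors, the unpriced maximum displacement problem is in P.*

*Proof.* Let α be sparse. Its nonzero gaps equal 1, and the windows of its steps are disjoint. Alternatives outside these windows keep their scores. For a step $g$, every alternative in $W_g$ receives $\alpha_{g+1}$ points, and exactly $h_g=\min(g,r)$ of them receive one extra point.

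Any $h_g$ alternatives of the window can be the recipients. Place them first in the window and the others after them, preserving the order within both groups. An alternative moves by at most the size of the other group, which is at most $r$. These choices are independent across windows.

We may therefore give $c$ the extra point whenever it lies in a window, and this fixes its total. Each pair of a voter and a step must give its remaining extra points to distinct rivals in its window, and every rival has an upper bound on the points it may receive. A maximum flow computation decides whether this is possible.

Now let α be veto-like, and let $h\ge m-r$ be the last position with score $\alpha_1$. Consider the following condition:

> Outcomes can be chosen so that every rival ends below position $h$ at least once.

It is necessary both for α and for $h$-approval, since otherwise some rival has the largest possible total. It is also sufficient for both. Indeed, if $c$ ends below position $h$, then it started in $W_h$. The rearrangement above lets $c$ replace a rival in the set of the first $h$ alternatives. Doing so in every such preference gives $c$ the largest possible total and preserves the condition.

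Thus α and $h$-approval have the same yes-instances, and $h$-approval is sparse. ∎

## 4 Hardness Results

We reduce from two NP-complete problems [14, 4].

**Definition 7.** An instance of *3DM* consists of disjoint sets $X,Y,Z$ of size $q$ and a set $E\subseteq X\times Y\times Z$. It asks for a perfect matching, that is, a set of triples covering every element exactly once. *(3,B2)-SAT* is satisfiability for formulas with three literals per clause in which every literal occurs in exactly two clauses.

Throughout this section, $\alpha=\alpha^m$, and $m$ is at least a sufficiently large fixed polynomial in the size of the source instance. "Polynomial" means polynomial in $m$, and constants may depend on δ and on the rule. A number is *short* if it is given as a sum of polynomially many terms $\pm\gamma_t$.

Besides $c$, there are *active* alternatives $R$, *blockers* $U$, and *dummies* $D$. Put $T=R\cup U$ and $N=|R|$. Unless stated otherwise,
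$$|U|=H:=8r(N+2).$$
Positions that we do not specify hold dummies.

The *margin* of an alternative is its score minus the score of $c$. Let Φ be the sum of the margins of the blockers. An outcome of a preference is *admissible* if it minimizes Φ among all outcomes of that preference.

We first encode the source instance under the assumption that outcomes are admissible. We then add preferences that enforce this assumption.

**Definition 8.** A *gadget profile* for an instance $I$ is a profile $P$, together with short capacities $\mathrm{cap}(x)$ for $x\in R$, that has the following properties.

- **(G1)** Each member of $T\cup\{c\}$ occupies $O(1)$ different positions in $P$.
- **(G2)** There are scores $\sigma(y)$, for $y\in U\cup\{c\}$, such that every preference of $P$ has an admissible outcome giving each such $y$ the score $\sigma(y)$. We call these outcomes *regular*. Moreover, every admissible outcome gives $c$ the score $\sigma(c)$.
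- **(G3)** If $I$ is a yes-instance, some choice of regular outcomes keeps the total score of every $x\in R$ at most $\mathrm{cap}(x)$. Conversely, if some choice of admissible outcomes does so, then $I$ is a yes-instance.

For a gadget profile with $n$ preferences, define
$$b(x)=\mathrm{cap}(x)-n\sigma(c)\quad(x\in R),\qquad b(u)=n(\sigma(u)-\sigma(c))\quad(u\in U).\tag{1}$$
Then $\sum_{u\in U}b(u)$ is the least possible total of Φ over $P$.

### 4.1 Gadget Profiles

**Lemma 9.** *Given a 3DM instance, let $R$ consist of $X\cup Y\cup Z$ and possibly some helpers. Let $P$ have one preference for each triple and satisfy (G1) and (G2). Let $w\in\mathbb R_{>0}^R$ and $\xi\in\mathbb Z^R$ be constant on each of $X,Y,Z$, with ξ nonzero on all three. For $e\in E$, let $\xi_e$ agree with ξ on the members of $e$ and on the helpers, and vanish elsewhere.*

*Suppose that for each $e$ we are given two regular outcomes of its preference, with score vectors $s_e$ and $s_e+\xi_e$ on $R$. Suppose that both minimize $w\cdot s$ among admissible outcomes, and that every such minimizer has $s=s_e+t\xi_e$ with $t=0$ or $t\ge1$. Then we can compute capacities that make $P$ a gadget profile.*

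*Proof.* Let $\xi^*$ equal ξ on $X\cup Y\cup Z$ and $q\xi$ on the helpers. Set $\mathrm{cap}=\sum_e s_e+\xi^*$. These numbers are short. Given a perfect matching, taking $t=1$ on its triples and $t=0$ elsewhere meets all capacities exactly.

Conversely, $w\cdot\xi_e=0$, so $w\cdot\xi^*=q\,(w\cdot\xi_e)=0$. Hence $w\cdot\mathrm{cap}$ is the least weighted total that admissible outcomes can give. If admissible outcomes respect the capacities, each must therefore be a minimizer $s_e+t_e\xi_e$. Since $w>0$, all capacities are met with equality. Thus $\sum_{e\ni a}t_e=1$ for every $a\in X\cup Y\cup Z$. As each $t_e$ is 0 or at least 1, the triples with $t_e>0$ form a perfect matching. ∎

**Lemma 10.** *Under the swap and footrule distances, if α is not simple, a gadget profile for a 3DM instance can be constructed in polynomial time.*

*Proof.* **Case 1: α has at most $r+4$ steps.** We first find positions $i\ne j$ such that no outcome gives the alternative at $i$ its floor and the alternative at $j$ its ceiling. Let $f$ be the first step and $g$ the last.

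- Suppose that $g\le m-r$. Take $j=g+r$, whose occupant must cross the $r$ cuts $g,\dots,g+r-1$ to reach its ceiling. If $f<g$, take $i=f$. If $f=g$, then $r\ge2$ and $g\ge2$ because α is not simple, and we take $i=g-1$. In both cases the occupant of $i$ must cross cut $i<g$ to reach its floor.
- If $f\ge r$, use the mirror image of this choice.
- Otherwise $f<r$ and $g>m-r$. Take $j=f+r$ and $i=g$. The required cuts include $f,\dots,f+r-1$ and $g$.

In every case $r+1$ distinct cuts would be crossed, which Lemma 4(1) forbids.

Let $W$ be the union of the windows of the steps, and let $S$ be the set of vectors $(\alpha_{\pi(k)})_{k\in W}$ over all outcomes $\pi$. Both $|W|$ and $|S|$ are $O(1)$. There are only $m^{O(1)}$ outcomes, so we can compute $S$ and its convex hull. Alternatives outside $W$ keep their scores. Hence $i,j\in W$, and all vectors in $S$ have the same coordinate sum.

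Choose a vertex $s^0$ of the convex hull that minimizes coordinate $i$ and, subject to this, maximizes coordinate $j$. By the choice of $i$ and $j$, it does not maximize coordinate $j$ over the hull. So some edge leaving $s^0$ increases coordinate $j$. By the choice of $s^0$, this edge also strictly increases coordinate $i$. Since the sum is constant, it decreases a third coordinate $k$.

Let $s^1$ be the point of $S\setminus\{s^0\}$ on this edge nearest to $s^0$. Choose a weight vector on $W$ whose minimizers over the hull are exactly this edge. Adding a constant makes all weights positive without changing the minimizers.

For each triple $(x,y,z)$, form a preference with $x,y,z$ at positions $i,j,k$. Each remaining position of $W$ holds its own helper, the same in all preferences. Every other member of $T\cup\{c\}$ sits at its own fixed position outside $W$. Then (G1) holds, and every outcome is regular. Give $X$, $Y$, $Z$, and the helpers the weights, and the entries of $s^1-s^0$, that belong to their positions in $W$. Lemma 9 applies.

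**Case 2: α has steps $g_1<\dots<g_{r+5}$, and possibly later ones.** Put $g=g_{r+2}$ and $g'=g_{r+5}$. Then $g\ge g_1+r+1$ and $g'\ge g+3$. Let $R=X\cup Y\cup Z$ and $\theta=1/(2\alpha_1)$, and use the weights
$$w=\theta+1/\gamma_g\ \text{ on }X,\qquad w=\theta\ \text{ on }Y,\qquad w=1/\gamma_{g'}\ \text{ on }Z.$$

In the preference for $(x,y,z)$, put $c$ at position $g_1+r-1$, and put $x,y,z$ at $g,g+1,g'$. The rest of $T$ forms one block: the active alternatives in a fixed order of nondecreasing weight, followed by the blockers in a fixed order.

If $g'\le m-|T|$, place this block at the very bottom. Otherwise the first $m-|T|$ positions contain at most $r+4$ steps. We then place the block in a fixed interval at distance more than $r+2$ from every step, where its scores cannot change. In both cases (G1) holds, and no outcome lowers the total score of $U$.

Moving $c$ up by $r-1$ positions gives it $\alpha_1$. An outcome is therefore admissible exactly when $c$ gets $\alpha_1$ and the total score of $U$ is unchanged. This gives (G2).

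In an admissible outcome, $c$ crosses the $r-1$ cuts $g_1,\dots,g_1+r-2$. By Lemma 4(1), at most one further cut $t$ is crossed. No active score changes unless $t\ge g_1+r$. In that case cuts $t-1$ and $t+1$ are not crossed, so the only change affecting $T$ is an exchange of positions $t$ and $t+1$.

This exchange lowers $w\cdot s$ by exactly 1 if $t=g$ or $t=g'$. It lowers it by $\theta\gamma_{g+1}\le1/2$ if $t=g+1$. No other exchange lowers it, because the block is sorted and an active alternative can admissibly exchange with a blocker only across a zero gap.

There are thus exactly two minimizing score vectors on $R$, and Lemma 4(2) realizes both by regular outcomes. Their difference is $(-\gamma_g,\gamma_g,\gamma_{g'})$ on $(x,y,z)$ and zero elsewhere. Lemma 9 applies again. ∎

**Lemma 11.** *Under maximum displacement, if α is not sparse, a gadget profile for a (3,B2)-SAT instance can be constructed in polynomial time.*

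*Proof.* For a step $g$, define the positive numbers
$$A_g=\alpha_g-\alpha_{g+r},\qquad B_g=\alpha_g-\alpha_{g+2r}.$$
We claim that these numbers, taken over all steps, are not all equal. Suppose that they are, and that $g<g'<g+2r$ are steps. From $A_g=B_g$ we get $\alpha_{g+r}=\alpha_{g+2r}$. Hence $g'<g+r$ and $\alpha_{g'+r}=\alpha_{g+r}$, so $A_{g'}<A_g$, a contradiction. The steps are therefore at least $2r$ apart. But then $A_g=\gamma_g$ for every step, and α is sparse. This proves the claim. Fix two of the numbers, $a<a'$.

*Jobs.* A *job at step $g$* is a preference with two active *ends*, at positions $g$ and $j=\min(g+r,m)$. The positions strictly between them hold new active alternatives, the *pins* of this job. The upper end has *size* $A_g$, and the lower end has size $B_g$. We use jobs only at the steps that supply $a$ and $a'$.

Every other member of $T\cup\{c\}$ sits at its own fixed *home*. Homes are more than $2r$ apart, more than $3r$ from the steps used, and more than $r$ from both ends of the preference. Independent exchanges with dummies give $c$ its ceiling and give every other alternative at home its floor. Thus (G1) and (G2) hold.

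The *load* of an active alternative in an outcome is its score minus its floor. Loads are nonnegative, and we specify capacities as limits on total load. A pin at position $i$ of its job has limit $\alpha_i-\alpha_{i+r}$. Jobs have two properties.

- If the pins respect their limits, some end has load at least its size. Indeed, some alternative starting in $[g,j]$ must finish in the first $g$ positions. It cannot be a pin, whose score is at most $\alpha_i<\alpha_g$.
- For either end, there is a regular outcome in which it has load equal to its size, the other end has load 0, the pins stay in place, and all active alternatives at home have load 0. To load the upper end, exchange the lower end with position $\min(j+r,m)$. To load the lower end, exchange the two ends.

*The formula.* Introduce an active alternative for each literal, each variable, and each clause.

- Join each literal to its variable by a job of size $a'$ at the literal. Let $\bar a'$ be its size at the variable.
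- Join each literal to each of its two clauses by a job of size $a$ at the literal. Let $\bar a$ be its size at the clause.

The load limits are $\bar a'$ for variables, $2\bar a$ for clauses, and $\max(2a,a')$ for literals.

Given a satisfying assignment, load each false literal with its variable job, and load the variable with its other job. For each clause, load one true literal with its job, and load the clause with the other two. All limits hold.

Conversely, suppose that all limits hold. A variable cannot carry both of its jobs, so one of its literals has load at least $a'$ from a variable job. Choose such a literal and make it false. A clause cannot carry all three of its jobs, so one of its literals has load at least $a$ from a clause job. That literal is true, because $a+a'>\max(2a,a')$. This proves (G3). ∎

### 4.2 The Priced Problem

With prices, we can add voters who are too expensive to bribe. Strict inequalities need some care, because the number 1 need not be short.

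**Lemma 12.** *Let $P$ be a profile of $n$ priced voters that satisfies (G1), let $B$ be a budget, and let $b(y)$ be short for all $y\in T$. In polynomial time we can add voters of price $B+1$ so that the following holds for every choice of outcomes for $P$: the alternative $c$ is the unique winner if and only if every $y\in T$ has margin at most $b(y)$ in those outcomes.*

*Proof.* By (G1), the margin of $y$ in a single outcome is one of $O(1)$ known numbers $\alpha_i-\alpha_j$. Its total margin therefore lies in a set $V_y$ of $n^{O(1)}$ short numbers, which we enumerate. Let $b^+(y)$ be the least element of $V_y\cup\{b(y)+\alpha_1\}$ that exceeds $b(y)$. The total margin is at most $b(y)$ exactly when it is less than $b^+(y)$.

It suffices to make the new voters give each $y\in T$ margin $-b^+(y)$, and each dummy a margin below $-n\alpha_1$.

The $m$ cyclic shifts of a preference give everyone the same score. Exchanging positions $t$ and $t+1$ in one of them transfers $\gamma_t$ points between two alternatives of our choice. Polynomially many transfers to and from dummies produce the required margins on $T$.

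Next, transfer $\alpha_1=\sum_t\gamma_t$ points from a dummy to every member of $T\cup\{c\}$. This preserves the margins on $T$ and lowers every dummy margin by at least $\alpha_1$. Polynomially many repetitions finish the construction. ∎

We say that *SAT embeds* in a problem if there is an integer $C$ with the following property. Given a formula of length $\ell\ge2$ and any $m\ge\ell^C$ for which $\alpha^m$ is hard, we can construct an equivalent instance in time polynomial in $m$.

**Theorem 13.** *For every scoring rule and each of the three distances, SAT embeds in the priced problem.*

*Proof.* First reduce the formula to the appropriate problem of Definition 7. If Lemma 10 or Lemma 11 applies, give the voters of the gadget profile price 0, set $B=0$, and apply Lemma 12 with the bounds (1). Regular outcomes that respect the capacities meet these bounds. Conversely, the bounds on $U$ force all outcomes to be admissible, and the bounds on $R$ then give the capacities. Equivalence follows from (G3).

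The remaining case is maximum displacement with α sparse but not simple. Here all nonzero gaps equal 1. We reduce from 3DM, with $U=\emptyset$ and budget $q$. For each triple $(x,y,z)$ there is one voter of price 1.

- If α has two steps $g<g'$, put $x,y,z$, and a dummy at positions $g,g+1,g'$, and $g'+1$. Put pins at $g+2,\dots,g+r$.
- If α has only one step $g$, then $r\ge2$ and $2\le g\le m-2$. Put $x,z,y$, and a dummy at positions $g-1,g,g+1$, and $g+2$. Put pins at $g+3,\dots,\min(g+r,m)$.

The pins are the same in all preferences, and $T$ consists of $X\cup Y\cup Z$ and the pins. Each remaining member of $T$ has a fixed position $i$ with $\alpha_{i+r}=\alpha_i$, and $c$ has a fixed position $i$ with $\alpha_{i-r}=\alpha_i$. By sparsity there are at least $m/2-r$ positions of each kind. Thus $c$ can never gain a point, and pins and members of $Y$ can never lose one.

Apply Lemma 12, with bounds equal to the original margins plus $-1$ on $X\cup Z$, plus 1 on $Y$, and plus 0 on the pins. Given a perfect matching, bribe its voters to exchange $x$ with $y$ and $z$ with the specified dummy. This meets the bounds.

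Conversely, suppose that the bounds are met. Every member of $X\cup Z$ loses a point, which is possible only in the preference of a triple containing it. So exactly $q$ voters are bribed, their triples cover $X$ and $Z$ exactly once, and both $x$ and $z$ lose a point in each of them. The pins never gain. Counting the crossings of cut $g$ now shows that $y$ gains a point in each bribed preference. Each member of $Y$ can gain only once, so the triples form a perfect matching. ∎

### 4.3 The Unpriced Problem

A position $i$ of a preference is a *socket* if it does not hold $c$, all positions in $[i-r,i-1]\cap[m]$ hold dummies, and all positions in $[i+1,i+r]\cap[m]$ hold blockers.

**Lemma 14.** *Under each of the three distances:*

1. *Every outcome can be turned, in polynomial time, into an outcome that fixes all sockets, without changing the final position of $c$ or increasing Φ.*
2. *No admissible outcome lowers the score of an active alternative that starts in a socket.*

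*Proof.* Let $i$ be a socket, and suppose that cut $i-1$ or cut $i$ is crossed. Take one alternative crossing it downward and one crossing it upward. Neither is $c$. At cut $i-1$ the first is a dummy, and at cut $i$ the second is a blocker. Uncrossing them therefore does not increase Φ. By Lemma 4(3), it gives an outcome with fewer inversions. Repeating this proves part 1.

If an active alternative in socket $i$ loses score, it crosses cut $i$ downward, and some blocker crosses upward and receives at least $\alpha_i$. Uncrossing them strictly lowers Φ. This proves part 2. ∎

A *padding preference* is one in which every active alternative sits in a socket. We equip it with a *designated outcome*. This is an admissible outcome that maximizes the score of $c$ among admissible outcomes and leaves every active alternative in place.

Such an outcome can be found in polynomial time. First minimize $(\alpha_1+1)\Phi$ minus the score of $c$, and then apply Lemma 14(1). The minimization is done by enumeration for the swap and footrule distances, and it is an assignment problem for maximum displacement.

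Lemma 14(2) and the choice of the score of $c$ give the following property.

> **(P)** In every admissible outcome of a padding preference, each active alternative has at least the margin that it has in the designated outcome.

A *padding profile* is a list of padding preferences. Its margins are those of the designated outcomes.

**Lemma 15.** *Suppose that $\alpha_1\le m^{O(1)}$ and that α is not veto-like. Given integers $\mu(y)$ for $y\in T$ and an integer $K$, all of polynomial magnitude, we can construct in polynomial time a padding profile in which each $y\in T$ has margin $\mu(y)$ and each dummy has margin at most $-K$.*

*Proof.* Put $L=2H$. We place a few members of $T\cup\{c\}$ explicitly and *park* the others in an interval of $L$ positions. Each parked active alternative gets a socket with its own $r$ dummies and $r$ blockers. The first and last $r$ positions of the interval hold dummies, so parked members of $T\cup\{c\}$ never leave it. The interval is long enough because $N(r+1)+H+1+2r\le L$. There are enough blockers because at most $2r+1$ will be placed outside it.

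For a padding preference $v$, let $\psi(v)\in\mathbb Q^2$ consist of the average margin of $R$ and the average margin of $U$. To *symmetrize* $v$, apply all combinations of cyclic relabelings of $R$, $U$, and $D$ to $v$ and its designated outcome. In the resulting profile, margins are constant on each of the three classes. The margins on $R$ and $U$ form the integer vector $NH|D|\,\psi(v)$.

**Step 1.** We construct padding preferences $v_1,v_2,v_3$ whose ψ-vectors positively span the plane. We also construct a padding profile $Q_0$ of polynomial size with margin 0 on $T$ and negative margin on every dummy.

*Suppose first that $\alpha_L=\alpha_1$.* Park in $[1,L]$. Put $c$ last in $v_1$, an active alternative last in $v_2$, and a blocker last in $v_3$. In each case, park the rest of $T\cup\{c\}$. Since α is not veto-like, $\kappa=\alpha_1-\alpha_{m-r}$ is positive. The three vectors are
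$$(\kappa,\kappa),\qquad(-\alpha_1/N,\,0),\qquad(0,\,-\alpha_1/H),$$
and they positively span the plane. For $Q_0$, symmetrize a preference in which all of $T\cup\{c\}$ is parked.

*Suppose now that $\alpha_L<\alpha_1$.* Put $\Delta_j=\alpha_1-\alpha_{jL}$ and $\eta=1/(10H)$. There is an index $j\ge1$ with $j=O(H\log(\alpha_1+1))$ and
$$\Delta_{j+1}-\Delta_j\le\eta\,\Delta_{j+1}.$$
Indeed, $\Delta_1\ge1$, each failure of this inequality gives $\Delta_{j+1}>\Delta_j/(1-\eta)$, and no $\Delta_j$ exceeds $\alpha_1$.

Let $k=(j+1)L$. Since $\log\alpha_1=O(\log m)$ and $m$ is large, we have $m>k(|T|+1)$. Park in $[jL+1,k]$. For the estimates in this step, rescale each score $s$ to $(s-\alpha_k)/\Delta_{j+1}$. Then position 1 is worth 1, positions up to $k$ have values in $[0,1]$, parking positions have values in $[0,\eta]$, and later positions have values at most 0.

- In $v_1$, put $c$ first. Every admissible outcome gives $c$ the top score, since otherwise we could uncross it with the dummy that takes position 1.
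- In $v_2$, put an active alternative first, followed by $r$ blockers.
- In $v_3$, put blockers in the first $r+1$ positions. Some blocker then finishes first.

In each case, park the rest of $T\cup\{c\}$. In the rescaled units, $\psi(v_1)\in[-1,-1+\eta]^2$. Writing $\psi(v_2)=(p,p')$ and $\psi(v_3)=(\rho,\rho')$, we have
$$p\ge\frac1N-\eta,\qquad |p'|\le\frac rH+\eta,\qquad |\rho|\le\eta,\qquad \rho'\ge\frac1H-\eta.$$
The choices of $H$ and η give $|p'|<p/2$ and $|\rho|<\rho'/2$. The vector $-\psi(v_1)$ is positive and has slope strictly between $1/2$ and 2. It thus lies in the interior of the cone spanned by $\psi(v_2)$ and $\psi(v_3)$, so the three vectors positively span the plane.

By Cramer's rule, a combination of the three symmetrized profiles, with positive integer multiplicities of polynomial size, has margin 0 on $T$. Let this be $Q_0$.

In each designated outcome of $Q_0$, the members of $T\cup\{c\}$ have total value at least 1, while all alternatives together have total value at most $k$. Since $1/(|T|+1)>k/m$, the average over $T\cup\{c\}$ exceeds the overall average, and hence the average over $D$. In $Q_0$, all members of $T\cup\{c\}$ are tied, and so are all dummies. Every dummy therefore has negative margin.

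**Step 2.** Every padding preference $v$, with any designated outcome, belongs to a padding profile of polynomial size with margin 0 on $T$.

Indeed, $-\psi(v)$ lies in the cone of two linearly independent vectors from Step 1. Apply Cramer's rule to the integer margin vectors of the three corresponding symmetrized profiles. It gives nonnegative integer multiplicities of polynomial size whose combination vanishes, and the multiplicity belonging to $v$ is positive.

**Step 3.** We now change one margin at a time. Fix $y\in T$ and positions $i,j$ with $|i-j|>2r$. Let $v$ have sockets at $i$ and $j$, holding $y$ and a dummy respectively. Park the rest of $T\cup\{c\}$ at distance more than $r$ from both. Let $v'$ be obtained by exchanging the occupants of these two sockets.

Choose a designated outcome π of $v$ that also fixes $i$ and $j$. By Lemma 14(1), the optimum defining a designated outcome is attained, for both $v$ and $v'$, among permutations fixing $i$ and $j$. On these permutations, $c$ has the same score in $v$ and $v'$, and the two values of Φ differ by a constant. Hence π is also a designated outcome of $v'$.

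Take the profile from Step 2 and replace one copy of $v$ by $v'$. Now $y$ has margin $\alpha_j-\alpha_i$, and every other member of $T$ has margin 0. For any $t$, one of the positions $1,m$ is more than $2r$ away from both $t$ and $t+1$. Combining two such profiles therefore gives $y$ margin $\gamma_t$, or $-\gamma_t$, and keeps the other margins on $T$ at 0.

The gaps have greatest common divisor 1, so 1 is a sum of terms $\pm\gamma_t$. The terms can be ordered so that all partial sums lie in $[-\alpha_1,\alpha_1]$: take a positive term when the sum is at most 0, and a negative term otherwise. Breadth-first search on this interval thus finds such a sum with at most $2\alpha_1$ terms.

We can therefore change any single margin on $T$ by $\pm1$ with polynomially many preferences. Use this to obtain the margins $\mu(y)$. Finally, add polynomially many copies of $Q_0$ to bring all dummy margins to at most $-K$. ∎

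**Theorem 16.** *For every polynomially bounded scoring rule and each of the three distances, SAT embeds in the unpriced problem.*

*Proof.* Suppose first that the hard vector α is not veto-like. Lemma 10 or Lemma 11 gives a gadget profile $P$ with $n$ preferences. Add the padding profile of Lemma 15 with $\mu(y)=-b(y)-1$ and $K=n\alpha_1+1$, where $b$ is given by (1).

For a yes-instance, use the regular outcomes from (G3) together with the designated outcomes. Every rival then has margin at most $-1$.

Conversely, suppose that $c$ is the unique winner. Then the total of Φ is at most $-H$. The least possible total is
$$\sum_{u\in U}b(u)+\sum_{u\in U}(-b(u)-1)=-H,$$
so every chosen outcome is admissible. By (P), the padding contributes at least $-b(x)-1$ to the margin of each $x\in R$. The outcomes of $P$ thus contribute at most $b(x)$. They respect the capacities by (G2), so the source instance is a yes-instance by (G3).

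It remains to treat a hard veto-like vector. The distance is then swap or footrule. Let $h$ be the last position with score $\alpha_1$. Since α is not veto, $m-r\le h\le m-2$, and in particular $r\ge2$.

We reduce from (3,B2)-SAT, with one alternative for each variable and each clause. All other rivals of $c$ are dummies. There are two kinds of preferences.

- For each literal, one preference has its variable at position $h+1-r$ and its two clauses at positions $h+2-r$ and $h+1$.
- For each dummy, one preference ranks that dummy last.

In every preference, $c$ and all remaining variable and clause alternatives lie in the first $h-r$ positions. Thus $c$ always receives $\alpha_1$. It wins uniquely exactly when every rival is *covered*, meaning that it ends below position $h$ at least once. The dummies are covered by leaving their own preferences unchanged.

The preference of a literal can cover its variable by moving it down $r$ positions. By Lemma 4(1), in any outcome that covers the variable, no other alternative moves down. The variable then takes position $h+1$, so neither clause is covered in that outcome.

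Alternatively, the preference can cover both clauses. Swap positions $h+1$ and $h+2$, and then move the other clause from $h+2-r$ to $h+1$. This uses $r$ adjacent swaps.

Given a satisfying assignment, let false literals cover their variables and true literals cover their clauses. Conversely, if every rival is covered, choose for each variable a literal that covers it and make that literal false. Every clause is then covered by a true literal. ∎

**Proof of Theorem 3.** (a) Apply Theorems 5 and 6. Each of the finitely many exceptional lengths has a fixed score vector. For these, dynamic programming over the voters computes the least cost of each of the polynomially many vectors of total scores.

(b) A choice of outcomes is a certificate, so the problem is in NP. For hardness, use Theorem 13 or Theorem 16 with $m$ the larger of $\ell^C$ and a suitable constant.

(c) Inserting an entry cannot reduce the number of score values or the multiplicity of a value. Hence, once a vector of a pure rule is not simple, no later vector is simple. This settles five of the problems.

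For the sixth, suppose that the number of values is bounded. Eventually the normalized values are fixed and their multiplicities are nondecreasing. Sparsity then says that the nonzero gaps are equal and that every value other than the two extremes has multiplicity at least $2r$. Being veto-like says that the values below the top have total multiplicity at most $r$. Each of these conditions is eventually always true or always false.

(d) Suppose that the problem is in P. Given a formula of length $\ell\ge2$, search for a hard vector $\alpha^m$ with $\ell^C\le m<(\ell+1)^C$. If there is one, apply the embedding and solve the resulting instance. Otherwise answer arbitrarily. This takes polynomial time, and the search succeeds for infinitely many ℓ. ∎

## 5 Conclusion and Future Direction

For a fixed distance bound, and with polynomially bounded scores in the unpriced case, the gaps of the score vectors determine the complexity in the sense of Theorem 3. Five of the six problems have no easy vectors beyond those found by Dey. Unpriced bribery under maximum displacement has two larger easy families.

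Three questions remain. First, Lemma 15 uses a number of voters polynomial in $\alpha_1$. It therefore does not cover rules such as Dowdall's, whose normalized integer scores are exponential. Does the unpriced dichotomy for the swap and footrule distances extend to them? Second, our reductions keep δ fixed, and we do not classify the unpriced maximum displacement problem when δ is part of the input. Third, we have treated unique winners only. The classification for co-winners must differ unless P = NP: without prices, $c$ can always become a co-winner under a veto-like vector, whereas making it the unique winner is NP-complete already for 2-veto and two swaps per vote.
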